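# Limits of Convex Relaxation for Simultaneous Sparse Approximation: A Three-Halves Law for Restricted Isometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp's convex relaxation recovers $K$ signals built from the same $m$ atoms by minimizing the sum of the row maxima of the coefficient matrix. For redundant dictionaries in dimension $d$, its coherence guarantees stop near $m=\sqrt d$. For one signal, the restricted isometry property raises this level to nearly $d$. We show that this improvement is impossible for many signals.

Among dictionaries of $N$ atoms with the restricted isometry property of order $m$, the least dimension in which the relaxation is stable is $\min\{N,\,mK,\,m^{3/2}\}$, up to logarithmic factors in $N$. Here stability is measured in the relaxed norm, with a sufficiently large fixed constant. The lower bound holds for every such dictionary, and a random construction matches it.

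More generally, for every row norm $\ell_q$ with $2\le q\le\infty$, we determine up to logarithmic factors the trade-off among dimension, sparsity, number of signals, isometry order, and noise amplification above a fixed constant.

*Key words and phrases.* Convex relaxation, lower bounds, multiple measurement vectors, restricted isometry property.

## 1. Introduction

This paper addresses the following design problem.

> *Find the smallest dimension in which a large, well-conditioned collection of elementary signals allows convex relaxation to recover several jointly sparse signals from noisy data.*

Suppose that we observe $S=\Phi X+\text{noise}$. The $d\times N$ matrix $\Phi$ has unit-norm columns, and the $N\times K$ matrix $X$ has $m$ nonzero rows. Tropp [Tro06] proposed to estimate $X$ by minimizing
$$\|B\|_{\rm rx}=\sum\nolimits_\omega\max\nolimits_k|b_{\omega k}|$$
subject to a bound on the residual. He proved that the method works when $m\mu\le 1/2$, where $\mu$ is the coherence of $\Phi$. If $N\ge 2d$, this hypothesis forces $m=O(\sqrt d)$.

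The hypothesis also implies the restricted isometry property of order $m$, which says that any $m$ columns are nearly orthonormal. For one signal, a restricted isometry property of order $O(m)$ already guarantees stable recovery [CRT06], and it is available with $d=O(m\log N)$. The same holds for many signals if rows are measured in $\ell_2$ [EM09]. One might expect Tropp's results to improve in the same way.

They improve only part of the way. Assume that $K\ge m$ and $N\ge m^{3/2}$. We prove that *every* dictionary with the restricted isometry property of order $m$ needs $d\gtrsim m^{3/2}$ for the relaxation to have bounded noise amplification. We also construct such a dictionary with $d\lesssim m^{3/2}\log^2N$. So the best sparsity level in this class is $d^{2/3}$, up to logarithms. If rows are measured in $\ell_q$ with $q\ge 2$, the exponent $3/2$ becomes
$$\frac{3q-4}{2q-2}.$$
In this setting, the formula supplies the theoretical comparison among the relaxations requested in [Tro06, Sec. 7].

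The obstruction is the isometry property itself. It allows most atoms to be rewritten, approximately, as combinations of all the atoms with uniformly tiny coefficients. When different atoms are rewritten in different signals, the row maximum charges for these coefficients only once.

**1.1. Outline.** Section 2 fixes notation, and Section 3 states the main theorem. Section 4 contains the technical work. Sections 5 and 6 prove the lower and upper bounds and apply them to the conclusions and hypotheses of Tropp's theorems. Section 7 discusses the literature.

## 2. Notation

Scalars may be real or complex. Let $\Omega=\{1,\dots,N\}$ with $N\ge2$. A *dictionary* is a $d\times N$ matrix $\Phi$ whose columns $\varphi_\omega$, the *atoms*, have unit Euclidean norm. The submatrix with columns in $T\subset\Omega$ is $\Phi_T$. For a coefficient vector or matrix $Z$, we obtain $Z_T$ by setting the rows outside $T$ to zero.

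We write $\|\cdot\|_{\rm F}$ for the Frobenius norm and $\|\cdot\|_{p,q}$ for the operator norm from $\ell_p$ to $\ell_q$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_\varepsilon$ depends only on $\varepsilon$.

If $z^\omega$ is the $\omega$-th row of $Z$, set
$$J_q(Z)=\sum\nolimits_{\omega}\|z^\omega\|_q .$$
Thus $J_\infty=\|\cdot\|_{\rm rx}$. Throughout, $2\le q\le\infty$, $K\ge 1$, and $1\le m,r\le N$.

A dictionary has the *restricted isometry property* $\mathrm{RIP}(s,\varepsilon)$ if
$$(1-\varepsilon)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\varepsilon)\|x\|_2^2$$
whenever $x$ has at most $s$ nonzero entries. Our main lower bound uses only the upper constant
$$\beta_r(\Phi)=\max_{|T|\le r}\|\Phi_T\|_{2,2}.$$
Splitting a support into pieces shows that $\beta_r^2\le\lceil r/s\rceil\,\beta_s^2$.

We use two published results.

**Fact 2.1** ([FR13, Thm. 9.2]). *Let $0<\varepsilon<1$ and $b\ge C\varepsilon^{-2}s\log(2N)$. A $b\times N$ matrix with independent uniform entries $\pm b^{-1/2}$ has $\mathrm{RIP}(s,\varepsilon)$ with probability at least $0.99$.*

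**Fact 2.2** (Rosenthal's inequality [JSZ85]). *If $\xi_i$ are independent mean-zero scalar random variables and $2\le t<\infty$, then*
$$\Big(\mathbb E\Big|\sum\xi_i\Big|^t\Big)^{1/t}\le Ct\Big[\Big(\sum\mathbb E|\xi_i|^2\Big)^{1/2}+\Big(\sum\mathbb E|\xi_i|^t\Big)^{1/t}\Big].$$

Both facts pass to the complex setting by taking real and imaginary parts.

## 3. Stable Relaxation

**3.1. The Convex Programs.** We study
$$\min_B\ J_q(B)\quad\text{subject to}\quad\|S-\Phi B\|_{\rm F}\le\delta \tag{RX-ERROR}$$
and its companion
$$\min_B\ \tfrac12\|S-\Phi B\|_{\rm F}^2+\gamma J_q(B). \tag{RX-PENALTY}$$
For $q=\infty$, these are the programs of [Tro06].

**Definition 3.1.** Fix $m,K,q$. A dictionary is *$\tau$-stable* if, whenever $X$ is an $N\times K$ matrix with at most $m$ nonzero rows and $\|S-\Phi X\|_{\rm F}\le\delta$, every solution $B_\star$ of (RX-ERROR) satisfies
$$J_q(B_\star-X)\le\tau\sqrt m\,\delta .$$

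For $K=1$, this is the usual $\ell_1$ error bound of compressed sensing.

**3.2. The Main Result.** Define
$$\theta(q)=\frac{q-2}{q-1},\qquad M_q(K,R)=\min\big\{K^{1-2/q},\,R^{\theta(q)}\big\},$$
with $\theta(\infty)=1$ and $M_\infty(K,R)=\min\{K,R\}$.

**Theorem 3.2.** *Let $0<\varepsilon\le1/2$ and $\tau\ge200/\sqrt\varepsilon$. Let $d_\star$ be the least dimension of a $\tau$-stable dictionary with $N$ atoms and $\mathrm{RIP}(r,\varepsilon)$. Put*
$$F=r+m+\min\Big\{\frac N{\tau^2},\ \ mK^{1-2/q},\ \ m\Big(\frac{\sqrt r}{\tau}\Big)^{\theta(q)}\Big\}. \tag{3.1}$$
*Then*
$$\frac{c\,F}{\log^2(2N)}\ \le\ d_\star\ \le\ C_\varepsilon\,F\log^2(2N).$$
*If $K\ge m$, the lower bound improves to $d_\star\ge cF$.*

Take $q=\infty$ and $r=m$, and fix $\varepsilon$ and $\tau$. Then $F$ has order $\min\{N,mK,m^{3/2}\}$. The cost in dimension grows linearly with the number of signals until $K\approx\sqrt m$, and then it saturates. The proof is completed in Section 6.1.

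## 4. Lemmata

The first two subsections serve the lower bound. The last two serve the construction.

**4.1. Flat Representations.** Write $\beta=\beta_r(\Phi)$. Given a signal $y$, split $\Phi^*y=h+f$, where $h$ retains the $r$ entries of largest modulus. Then $\|h\|_2\le\beta\|y\|_2$. It follows that
$$\|\Phi h\|_2\le\beta^2\|y\|_2,\qquad\|f\|_\infty\le\frac{\beta\|y\|_2}{\sqrt r},\qquad\|f\|_2\le\|\Phi^*y\|_2. \tag{4.1}$$
Lyubarskii and Vershynin [LV10] use a truncation of this kind for frames. We combine it with a spectral cutoff, so that no frame bound is needed.

**Lemma 4.1.** *Let $\eta>0$, and assume $\beta^2d\le\eta^2N$. There are a set $E\subset\Omega$ with $|E|\le N/100$ and an $N\times N$ matrix $Q$ such that*
$$\|Q\|_{\rm F}^2\le d,\qquad\max_{\omega,\lambda}|Q_{\omega\lambda}|\le\frac{10\beta d}{\eta N\sqrt r},\qquad\|\Phi(I-I_E-Q)\|_{\rm F}\le2\eta\sqrt N.$$
*Here $I_E$ is the coordinate projector onto $E$.*

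*Proof.* Let $\Phi=\sum_i\sigma_iu_iv_i^*$ be a singular value decomposition. Summing only over indices with $\sigma_i>\eta\sqrt{N/d}$, define
$$P=\sum v_iv_i^*,\qquad Y=\sum\sigma_i^{-1}u_iv_i^*.$$
Then $P=\Phi^*Y$. Since $\Phi$ has at most $d$ nonzero singular values,
$$\|P\|_{\rm F}^2\le d,\qquad\|\Phi(I-P)\|_{\rm F}\le\eta\sqrt N,\qquad\|Y\|_{\rm F}\le\frac d{\eta\sqrt N}.$$
Let $E$ index the columns $y_\lambda$ of $Y$ whose norm exceeds $10d/(\eta N)$. The last bound gives $|E|\le N/100$.

For $\lambda\notin E$, split $Pe_\lambda=\Phi^*y_\lambda=h_\lambda+f_\lambda$ as above, and take $f_\lambda$ as the $\lambda$-th column of $Q$. Set the other columns to zero. The first two conclusions follow from (4.1).

The $\lambda$-th column of $\Phi(I-I_E-Q)$ is zero for $\lambda\in E$. Otherwise it equals $\Phi(I-P)e_\lambda+\Phi h_\lambda$. Hence the Frobenius norm is at most
$$\eta\sqrt N+\beta^2\|Y\|_{\rm F}\le2\eta\sqrt N.\qquad\square$$

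**4.2. Random Patterns.** A *pattern* is an $N\times K$ matrix
$$G=\sum_{i=1}^m\zeta_i\,e_{\lambda_i}e_{k_i}^*,$$
where the $\lambda_i$ are distinct and $|\zeta_i|=1$. It satisfies $J_q(G)=m$.

We use two random models. In both, $(\lambda_i)$ is a uniformly random sequence of distinct indices, and the $\zeta_i$ are independently drawn uniform unit scalars. In the *uniform model*, the $k_i$ are drawn independently and uniformly from $\{1,\dots,K\}$. In the *separated model*, which requires $K\ge m$, we take $k_i=i$.

The phases have mean zero. So in either model, a fixed matrix $A$ satisfies
$$\mathbb E\|AG\|_{\rm F}^2=\frac mN\|A\|_{\rm F}^2. \tag{4.2}$$
To treat the models together, set $L=\min\{q,\,2+\log K\}$ and
$$\Gamma(R)=\begin{cases}M_q(K,R)/L^2&\text{in the uniform model},\\ R^{\theta(q)}&\text{in the separated model}.\end{cases} \tag{4.3}$$

**Lemma 4.2.** *There is an absolute constant $c_1>0$ with the following property. Suppose that $v,R>0$ and an $N\times N$ matrix $Q$ satisfy*
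$$\|Q\|_{\rm F}^2\le v,\qquad\max|Q_{\omega\lambda}|\le\frac v{NR},\qquad v\le c_1m\,\Gamma(R).$$
*Then $\mathbb E\,J_q(QG)\le m/100$.*

*Proof.* Put $a=v/(NR)$ and $v_\omega=\sum_\lambda|Q_{\omega\lambda}|^2$, so that $\sum v_\omega\le v$.

*Separated model.* For finite $q$,
$$\mathbb E\|(QG)^\omega\|_q^q=\sum_i\mathbb E|Q_{\omega\lambda_i}|^q\le\frac mN\,a^{q-2}v_\omega.$$
Apply Jensen's inequality, first to the expectation and then to the sum over $\omega$:
$$\mathbb E\,J_q(QG)\le(Na)^{1-2/q}(mv)^{1/q}=m\Big(\frac v{mR^{\theta(q)}}\Big)^{1-1/q}. \tag{4.4}$$
For $q=\infty$, the same bound holds because every entry of $QG$ has modulus at most $a$. Any $c_1\le10^{-4}$ suffices.

*Uniform model.* We generate the indices in two stages. First choose a uniformly random sequence of disjoint sets $\Omega_1,\dots,\Omega_m$, each of size $\lfloor N/m\rfloor\ge N/(2m)$. Then choose $\lambda_i\in\Omega_i$ uniformly and independently. By symmetry, $(\lambda_i)$ has the required distribution.

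Condition on the sets $\Omega_i$. The entry $(QG)_{\omega k}$ is the sum of the independent mean-zero variables $\zeta_i\mathbf 1\{k_i=k\}Q_{\omega\lambda_i}$. They are bounded by $a$, and their total variance is at most
$$\sigma_\omega^2=\frac{2mv_\omega}{KN}.$$
Take $t=L$. Since $2\le t\le q$, Fact 2.2 gives
$$\mathbb E\|(QG)^\omega\|_q\le\Big(\sum_k\mathbb E|(QG)_{\omega k}|^t\Big)^{1/t}\le CtK^{1/t}\big(\sigma_\omega+a^{1-2/t}\sigma_\omega^{2/t}\big).$$
Sum over $\omega$, and use concavity as in (4.4). The resulting bound does not depend on the sets $\Omega_i$:
$$\mathbb E\,J_q(QG)\le Ctm\left[\Big(\frac v{mK^{1-2/t}}\Big)^{1/2}+\Big(\frac v{mR^{\theta(t)}}\Big)^{1-1/t}\right]. \tag{4.5}$$

We claim that $M_t(K,R)\ge e^{-2}M_q(K,R)$. This is trivial if $t=q$. Otherwise $t=2+\log K$, so $x^{1-2/t}\ge e^{-2}x$ for $1\le x\le K$. In particular, $K^{1-2/t}\ge e^{-2}M_q$. If $R\le1$, then $R^{\theta(t)}\ge R^{\theta(q)}\ge M_q$. If $R>1$, then
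$$R^{\theta(t)}\ge\min\{K,R\}^{1-2/t}\ge e^{-2}\min\{K,R\}\ge e^{-2}M_q.$$
This proves the claim.

Both fractions in (4.5) are therefore at most $e^2c_1/t^2\le1$. Both exponents are at least $1/2$, so the right-hand side is at most $C\sqrt{c_1}\,m$. Choose $c_1$ small enough. $\square$

**4.3. Small Sets of Rows.** A restricted isometry does control $J_q$ on sufficiently small sets. The proof reduces to the Euclidean case by a diagonal change of density, a standard device from Banach space theory (compare [Lew78]).

**Lemma 4.3.** *Let $U$ have $\mathrm{RIP}(s,1/2)$, and let the integer $\ell\ge1$ satisfy*
$$192\,\ell\,\min\{K,\ell\}^{1-2/q}\le s. \tag{4.6}$$
*For every $N\times K$ matrix $Z$ and every set $A$ with $|A|\le\ell$,*
$$J_q(Z_A)\le\tfrac18J_q(Z)+\sqrt{2\ell}\,\|UZ\|_{\rm F}.$$

*Proof.* We begin with the usual sorting argument [CRT06]. Given a matrix $Y$, order its rows by decreasing Euclidean norm, and group them into consecutive blocks $T_0,T_1,\dots$ of size $s$. The last block may be smaller. For $j\ge1$ we have $\|Y_{T_j}\|_{\rm F}\le J_2(Y_{T_{j-1}})/\sqrt s$. Applying the isometry property to each column gives
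$$\|Y_A\|_{\rm F}\le\|Y_{T_0}\|_{\rm F}\le\sqrt2\,\|UY_{T_0}\|_{\rm F}\le\sqrt2\,\|UY\|_{\rm F}+\sqrt{3/s}\,J_2(Y). \tag{4.7}$$

We may assume that $A$ is nonempty and that its rows in $Z$ are nonzero. Put $\Delta=\min\{K,\ell\}^{1/2-1/q}$. We construct $W=\operatorname{diag}(w_1,\dots,w_K)$ with $0\le w_k\le1$ such that
$$\|z^\lambda W\|_2\ge\|z^\lambda\|_q\quad(\lambda\in A),\qquad\|zW\|_2\le\Delta\|z\|_q\quad\text{for every row vector }z. \tag{4.8}$$
For $q=2$, take $W=I$. For $q=\infty$, select in each row of $A$ one entry of largest modulus, and let $W$ project onto the selected columns. For $2<q<\infty$, take
$$w_k=\max_{\lambda\in A}\big(|z_{\lambda k}|/\|z^\lambda\|_q\big)^{(q-2)/2}.$$
Then $\|z^\lambda W\|_2^2\ge\sum_k|z_{\lambda k}|^q/\|z^\lambda\|_q^{q-2}=\|z^\lambda\|_q^2$. Moreover $\sum_kw_k^{2q/(q-2)}\le\min\{K,\ell\}$, so Hölder's inequality gives the second part of (4.8).

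Apply (4.7) to $Y=ZW$:
$$J_q(Z_A)\le\sqrt\ell\,\|Y_A\|_{\rm F}\le\sqrt{2\ell}\,\|UZ\|_{\rm F}+\sqrt{3\ell\Delta^2/s}\;J_q(Z).$$
By (4.6), the last coefficient is at most $1/8$. $\square$

**4.4. Spreading a Support over Cells.** We pass from sets of size $\ell$ to sets of size $m$ by means of a standard expander. Cells of a partition may be empty, and cells of different partitions are regarded as distinct.

**Lemma 4.4.** *Let $D=2\lceil\log_2(16N)\rceil$. There are $D$ partitions of $\Omega$, each into $16m$ cells, with the following property. Whenever $|\Lambda|\le m$, each $\lambda\in\Lambda$ can be assigned $D/2$ cells that contain it, with no cell assigned twice.*

*Proof.* In each partition, place each index in an independent uniform cell. Fix a set $T$ of size $t\le m$, and expose its $Dt$ placements in order. Each placement repeats an earlier cell with conditional probability at most $1/16$. So $T$ meets fewer than $Dt/2$ cells with probability at most $2^{Dt}16^{-Dt/2}=2^{-Dt}$.

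Since $\sum_{t\ge1}N^t2^{-Dt}<1$, there is an outcome in which every such $T$ meets at least $D|T|/2$ cells. Apply Hall's theorem to $D/2$ copies of each element of $\Lambda$. $\square$

We modify these partitions in one of two ways.

- *Merging.* For an integer $1\le\ell\le m$, unite the cells of each partition in groups of at most $\ell$. This leaves $\lceil16m/\ell\rceil\le17m/\ell$ cells per partition.
- *Splitting.* For an integer $n\ge1$, cut each cell into pieces of size at most $n$, using at most $16m+N/n$ cells per partition. In this case, set $\ell=1$.

Let $\mathcal H$ be the resulting family of cells. Given a $b\times N$ dictionary $U$, define a matrix with $b|\mathcal H|$ rows by
$$\Psi x=D^{-1/2}\,(Ux_H)_{H\in\mathcal H}. \tag{4.9}$$
This is a Tanner-type construction, as in [GLR10]. Each index lies in exactly $D$ cells, so $\Psi$ is a dictionary and $\beta_r(\Psi)\le\beta_r(U)$. After splitting we also have $\beta_r(\Psi)^2\le n$, because $\|Ux_H\|_2^2\le|H|\,\|x_H\|_2^2$.

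**Lemma 4.5.** *Suppose that $U$ has $\mathrm{RIP}(s,1/2)$ and that (4.6) holds. For every $Z$ and every $\Lambda$ with $|\Lambda|\le m$,*
$$J_q(Z_\Lambda)\le\tfrac14J_q(Z)+12\sqrt m\,\|\Psi Z\|_{\rm F}.$$

*Proof.* Take the assignment of Lemma 4.4. Replace each cell assigned to $\lambda$ by the new cell of the same partition that contains $\lambda$. Let $A_H\subset H$ be the set of indices assigned to $H\in\mathcal H$.

Then $|A_H|\le\ell$, and each $\lambda\in\Lambda$ lies in $D/2$ of these sets. Under either modification, at most $17Dm/\ell$ of them are nonempty. For each nonempty one, apply Lemma 4.3 to $Z_H$ and $A_H$. Summing and using Cauchy–Schwarz, we reach
$$\frac D2J_q(Z_\Lambda)\le\frac D8J_q(Z)+\sqrt{2\ell}\,\sqrt{\frac{17Dm}\ell}\,\sqrt D\,\|\Psi Z\|_{\rm F}.$$
Divide by $D/2$, and note that $2\sqrt{34}<12$. $\square$

## 5. The Lower Bound

**5.1. Failure of the Relaxation.** The next theorem applies to every dictionary. The function $\Gamma$ is defined in (4.3).

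**Theorem 5.1.** *Let $\Phi$ be a dictionary, let $\tau>0$, and put $\kappa=\tau\beta_r(\Phi)$. Draw $G$ from the uniform model or, if $K\ge m$, from the separated model. Suppose that*
$$d\le c\,\min\big\{N/\kappa^2,\ m\,\Gamma(\sqrt r/\kappa)\big\}. \tag{5.1}$$
*With probability at least $0.9$, there is a matrix $Z$ for which*
$$J_q(G-Z)\le\frac m2\qquad\text{and}\qquad\|\Phi Z\|_{\rm F}<\frac{\sqrt m}{2\tau}. \tag{5.2}$$
*In particular, $\Phi$ is not $\tau$-stable.*

*Proof.* Take $c=\min\{1/400,\,c_1/200\}$. Then Lemma 4.1 applies with $\eta=1/(20\tau)$. The resulting matrix $Q$ meets the hypotheses of Lemma 4.2 with $v=200d$ and $R=\sqrt r/\kappa$.

Set $Z=(I-I_E-Q)G$. Since $G-Z=G_E+QG$,
$$\mathbb E\,J_q(G-Z)\le\frac{m|E|}N+\frac m{100}\le\frac m{50}.$$
By (4.2),
$$\mathbb E\|\Phi Z\|_{\rm F}^2\le4\eta^2m=\frac m{100\tau^2}.$$
Markov's inequality shows that each part of (5.2) fails with probability at most $1/25$.

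Fix $G$ and $Z$ that satisfy (5.2). Let $S=\Phi G$, and choose $\delta$ strictly between $\|\Phi Z\|_{\rm F}$ and $\sqrt m/(2\tau)$. Then $G-Z$ is feasible for (RX-ERROR), so every solution has $J_q(B_\star)\le m/2$. Therefore
$$J_q(B_\star-G)\ge m/2>\tau\sqrt m\,\delta.\qquad\square$$

**5.2. Comparison with Simple Sparse Approximation.** Let $q=\infty$ and $K\ge m$. By Theorem 5.1, a $\tau$-stable dictionary with $\mathrm{RIP}(r,1/2)$ satisfies
$$\tau\ge c\,\min\Big\{\sqrt{\frac Nd},\ \frac{m\sqrt r}d\Big\}. \tag{5.3}$$

Consider the usual regime of compressed sensing, where $r$ is a large multiple of $m$ and $d=O(m\log N)$, and assume $N\ge m^2$. For one signal, the noise amplification is bounded. For $m$ signals, it is at least $c\sqrt m/\log N$ on every such dictionary.

The bound (5.3) also increases with $r$, so a stronger isometry property is a handicap. Suppose that $r\ge d/\log^aN$ for some $a>0$ and that $N\ge C\tau^2d$. Then stability forces
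$$m\le C\tau\sqrt d\,\log^{a/2}N.$$
For all these nearly optimal restricted isometries, the sparsity level $\sqrt d$ cannot be exceeded by more than logarithms when $\tau$ is fixed.

**5.3. Exact Representation over Frames.** If the dictionary has a good lower frame bound, the obstruction persists at $\delta=0$.

**Theorem 5.2.** *Let $\beta=\beta_r(\Phi)$, and suppose that $\Phi\Phi^*\succeq\rho I$ with $\rho\ge2\beta^2$. Draw $G$ from either model. If*
$$N/\rho\le c\,m\,\Gamma(\sqrt r/\beta),$$
*then with probability at least $0.98$ there is a matrix $B$ with $\Phi B=\Phi G$ and $J_q(B)\le J_q(G)/2$.*

*Proof.* We iterate the truncation, following [LV10]. Fix $\lambda$, and put $x_0=\varphi_\lambda$. Given $x_j$, split $\Phi^*(\Phi\Phi^*)^{-1}x_j=h_j+f_j$ as in Section 4.1, and set $x_{j+1}=\Phi h_j$. Then $x_j=\Phi f_j+x_{j+1}$. By (4.1) and induction,
$$\|x_j\|_2\le2^{-j},\qquad\|f_j\|_2\le\frac{2^{-j}}{\sqrt\rho},\qquad\|f_j\|_\infty\le\frac{2^{-j}\beta}{\rho\sqrt r}.$$
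Take $\sum_jf_j$ as the $\lambda$-th column of $Q$. Then $\Phi Q=\Phi$, and Lemma 4.2 applies with $v=4N/\rho$ and $R=\sqrt r/\beta$. Set $B=QG$, and use Markov's inequality. $\square$

A tight frame has $\rho=N/d$. Hence, for a tight frame with $N\ge3d$ and $\mathrm{RIP}(m,1/2)$, even noiseless recovery of all $m$-row-sparse matrices by $\|\cdot\|_{\rm rx}$ requires $d\ge cm^{3/2}$ when $K\ge m$.

**5.4. Example: Gaussian Coefficients.** Patterns have one nonzero entry per row, whereas $\|\cdot\|_{\rm rx}$ was designed for full rows. Full rows fail too, and they fail in the error norms of [Tro06].

**Corollary 5.3.** *Let $q=\infty$, and assume (5.1) for the uniform model. Let $X$ have a uniformly random row-support of size $m$, filled with independent standard Gaussian entries. Put $S=\Phi X$. With probability at least $0.9$, the following hold for all sufficiently small $\delta,\gamma>0$.*

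- *Every solution of* (RX-ERROR) *satisfies $\|B_\star-X\|_{\rm F}\ge\tau\delta$.*
- *Every solution of* (RX-PENALTY) *satisfies $\|B_\star-X\|_{\infty,\infty}\ge\tau^2\gamma/2$.*

*Proof.* Let $\Lambda$ be the row-support. Almost surely, each nonzero row has a unique entry of largest modulus. The positions and phases of these entries form a pattern $G$ from the uniform model. For all small $t>0$, we have $J_\infty(X-tG)=J_\infty(X)-tm$. On the event (5.2), the triangle inequality gives
$$J_\infty(X-tZ)\le J_\infty(X)-tm/2.$$
For any $B$, we also have
$$J_\infty(X)-J_\infty(B)\le J_\infty((B-X)_\Lambda)\le\min\big\{\sqrt m\,\|B-X\|_{\rm F},\ m\|B-X\|_{\infty,\infty}\big\}. \tag{5.4}$$

With $t=2\tau\delta/\sqrt m$, the matrix $X-tZ$ is feasible for (RX-ERROR). Thus $J_\infty(X)-J_\infty(B_\star)\ge\tau\sqrt m\,\delta$.

With $t=2\tau^2\gamma$, the objective of (RX-PENALTY) at $X-tZ$ is at most $\gamma J_\infty(X)-\gamma^2\tau^2m/2$. Thus $J_\infty(X)-J_\infty(B_\star)\ge\gamma\tau^2m/2$.

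In each case, apply (5.4). $\square$

When $m\mu\le1/3$, the results of [Tro06] bound these two errors above by $\delta\sqrt{3/2}$ and $3\gamma/2$. Take $\tau=2$ in the corollary. Both bounds then fail, with probability at least $0.9$, on every dictionary with $\mathrm{RIP}(m,1/2)$ and
$$d\le c\,\min\Big\{N,\ \frac{m\min\{K,\sqrt m\}}{(2+\log K)^2}\Big\}.$$

## 6. The Construction

**6.1. Performance of the Relaxation.** We place a restricted isometry on top of a scaled copy of (4.9).

**Theorem 6.1.** *Let $0<\varepsilon\le1/2$ and $\tau\ge200/\sqrt\varepsilon$, and define $F$ by (3.1). There is a real $\tau$-stable dictionary with $N$ atoms, $\mathrm{RIP}(r,\varepsilon)$, and dimension at most $C_\varepsilon F\log^2(2N)$.*

*Proof.* Put $\alpha=96/\tau$ and $n=\lfloor\varepsilon/(3\alpha^2)\rfloor$. Then $\alpha^2\le\varepsilon/3$, so $n\ge1$ and $n\ge c\,\varepsilon\tau^2$.

We describe three choices for $\Psi$. Each satisfies (4.6) and $\beta_r(\Psi)^2\le3n/2$. In each, $U$ is a dictionary with $\mathrm{RIP}(s,1/2)$ and at most $Cs\log(2N)$ rows, supplied by Fact 2.1.

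(a) Split the cells into pieces of size at most $n$, with $\ell=1$ and $s=192$. Then $\beta_r(\Psi)^2\le n$. The number of rows is at most
$$C(m+N/n)\log^2(2N)\le C_\varepsilon(m+N/\tau^2)\log^2(2N).$$

(b) Merge with $\ell=m$, and take $s=\max\{r,\lceil192\,mK^{1-2/q}\rceil\}$. Then $\beta_r(\Psi)^2\le3/2$. The number of rows is at most
$$C(r+mK^{1-2/q})\log^2(2N).$$

(c) Write $\theta=\theta(q)$, and put $s_0=\lceil r/n\rceil$ and $s=192s_0$. Merge with
$$\ell=\min\{m,\lfloor s_0^{1-\theta/2}\rfloor\}.$$
Since $(1-\theta/2)(2-2/q)=1$, condition (4.6) holds. Also $\beta_r(\Psi)^2\le\frac32\lceil r/s\rceil\le3n/2$. The number of rows is at most $C(s_0m/\ell)\log^2(2N)$, and
$$\frac{s_0m}\ell\le s_0+2ms_0^{\theta/2}\le C_\varepsilon\big(r+m+m(\sqrt r/\tau)^\theta\big).$$

Choose the option with the fewest rows. Let $V$ be a dictionary with $\mathrm{RIP}(r,\varepsilon/2)$ and at most $C_\varepsilon r\log(2N)$ rows. Define
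$$\Phi=\begin{bmatrix}\sqrt{1-\alpha^2}\,V\\ \alpha\Psi\end{bmatrix}.$$
This is a dictionary of the stated dimension. For a unit vector $x$ with at most $r$ nonzero entries,
$$1-\varepsilon\le(1-\alpha^2)(1-\varepsilon/2)\le\|\Phi x\|_2^2\le1+\varepsilon/2+\tfrac32\alpha^2n\le1+\varepsilon.$$

It remains to check stability. Take $X,S,\delta,B_\star$ as in Definition 3.1. Let $\Lambda$ be the row-support of $X$, and put $Z=B_\star-X$. Both $X$ and $B_\star$ are feasible, so
$$\|\Psi Z\|_{\rm F}\le\|\Phi Z\|_{\rm F}/\alpha\le2\delta/\alpha.$$
The inequality $J_q(B_\star)\le J_q(X)$ implies $J_q(Z_{\Omega\setminus\Lambda})\le J_q(Z_\Lambda)$. Lemma 4.5 now gives
$$J_q(Z)\le2J_q(Z_\Lambda)\le\tfrac12J_q(Z)+48\sqrt m\,\delta/\alpha.$$
Hence $J_q(Z)\le96\sqrt m\,\delta/\alpha=\tau\sqrt m\,\delta$. $\square$

*Proof of Theorem 3.2.* The upper bound is Theorem 6.1. For the lower bound, let $\Phi$ be $\tau$-stable with $\mathrm{RIP}(r,\varepsilon)$. The isometry property gives $d\ge r$. Stability at $\delta=0$ implies that any $m$ atoms are independent, so $d\ge m$.

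Next, (5.1) must fail, and $\kappa\le\tau\sqrt{3/2}$. If $K\ge m$, the separated model yields
$$d\ge c\min\{N/\tau^2,\ mM_q(K,\sqrt r/\tau)\}.$$
If $K<m$, the uniform model yields the same bound divided by $L^2\le C\log^2(2N)$. Average the three lower bounds on $d$. $\square$

**6.2. Example: Typical Supports.** The general theorems of [Tro06] do not mention coherence. They concern one linearly independent set of atoms $\Lambda$, and they rest on the positivity of
$$\mathrm{ERC}(\Lambda)=1-\max_{\omega\notin\Lambda}\|\Phi_\Lambda^\dagger\varphi_\omega\|_1.$$
We can ask how far this hypothesis extends if it need only hold for most supports. For restricted isometries, the exponent is again $3/2$.

**Theorem 6.2.** *Let $m<N$, and let $\Lambda$ be a uniformly random set of $m$ indices.*

1. *If a dictionary has $\mathrm{RIP}(m,1/2)$ and $\mathbb P\{\mathrm{ERC}(\Lambda)\ge0\}>1/10$, then $d\ge c\min\{N,m^{3/2}\}$.*
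2. *There is a dictionary with $\mathrm{RIP}(m,1/2)$ and $d\le Cm^{3/2}\log(2N)$ such that, with probability at least $1-2^{-10\sqrt m}$,*
$$\mathrm{ERC}(\Lambda)\ge\tfrac12,\qquad\|(\Phi_\Lambda^*\Phi_\Lambda)^{-1}\|_{\infty,\infty}\le\tfrac32,\qquad\|\Phi_\Lambda^\dagger\|_{2,2}^2\le\tfrac32.$$

*Proof.* Suppose that the conclusion of part 1 fails. Apply Theorem 5.1 in the separated model, with $q=\infty$, $K=r=m$, and $\tau=2$. Some pattern $G$ then satisfies (5.2) and has a row-support $\Lambda$ with $\mathrm{ERC}(\Lambda)\ge0$.

Every column of $\Phi_\Lambda^\dagger\Phi$ has $\ell_1$ norm at most one, so multiplication by this matrix does not increase $J_\infty$. Also $\|\Phi_\Lambda^\dagger\|_{2,2}\le\sqrt2$. We reach the contradiction
$$m=J_\infty(\Phi_\Lambda^\dagger\Phi G)\le J_\infty(G-Z)+\sqrt{2m}\,\|\Phi Z\|_{\rm F}<\Big(\frac12+\frac{\sqrt2}4\Big)m.$$

For part 2, Fact 2.1 gives a dictionary $U$ with at most $Cm\log(2N)$ rows that has both $\mathrm{RIP}(m,1/2)$ and $\mathrm{RIP}(2,1/(36\sqrt m))$. The second property bounds its coherence by $1/(36\sqrt m)$.

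Partition $\Omega$ into $\lceil\sqrt m\rceil$ cells $H$, each of size at most $2N/\sqrt m$, and define $\Phi x=(Ux_H)_H$. This dictionary has $\mathrm{RIP}(m,1/2)$ and the stated dimension. With $j=\lceil12\sqrt m\rceil$,
$$\mathbb P\{|\Lambda\cap H|\ge j\}\le\binom mj\Big(\frac2{\sqrt m}\Big)^j\le\Big(\frac{2e\sqrt m}j\Big)^j\le2^{-12\sqrt m}.$$
So, with the stated probability, each cell contains at most $12\sqrt m$ elements of $\Lambda$. Atoms in different cells are orthogonal, and therefore
$$\sum_{\lambda\in\Lambda\setminus\{\omega\}}|\langle\varphi_\lambda,\varphi_\omega\rangle|\le\tfrac13\qquad\text{for every }\omega\in\Omega.$$
A Neumann series bounds the $(1,1)$, $(2,2)$, and $(\infty,\infty)$ norms of $(\Phi_\Lambda^*\Phi_\Lambda)^{-1}$ by $3/2$. In particular, $\|\Phi_\Lambda^\dagger\varphi_\omega\|_1\le1/2$ for $\omega\notin\Lambda$. $\square$

The constants in part 2 are the ones that [Tro06] derives from $m\mu\le1/3$. On almost all supports of this dictionary, Tropp's conclusions therefore hold with those constants for every $K$, including the guarantee that no incorrect atom is selected.

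## 7. Comparison with Previous Work

For $q=2$, Eldar and Mishali [EM09] obtain recovery from the ordinary restricted isometry property. Lai and Liu [LL11] show that the joint and scalar null space properties are equivalent in that case. Van den Berg and Friedlander [BF10] and Davies and Eldar [DE12] show that mixed norms are no better than $\ell_1$ minimization in the worst case. Theorem 3.2 shows that, for $q>2$ and many signals, they are polynomially worse on all sufficiently redundant restricted isometries.

Negahban and Wainwright [NW11] study support recovery by the $\ell_1/\ell_\infty$ penalty. They give sufficient conditions for general $K$. For $K=2$ and Gaussian designs, they find an exact threshold, which can be worse than that of the Lasso by a constant factor. Our lower bound assumes no distribution on the dictionary, and it applies to approximate recovery.

Adcock, Brugiapaglia, Dexter, and Moraga [ABDM22] develop compressed sensing for Banach-valued vectors through a robust null space property. Their rates are weaker than in the Hilbert-valued case. The matrix in (5.2) satisfies
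$$J_q(Z_\Lambda)>J_q(Z_{\Omega\setminus\Lambda})+\tau\sqrt m\,\|\Phi Z\|_{\rm F},$$
where $\Lambda$ is the row-support of $G$. Thus a polynomial loss in the unweighted form of that property is unavoidable for redundant restricted isometries. This does not settle their conjecture about learning rates.

The exponent $2/3$ also appears in recent work of Kümmerle and Mixon [KM26]. They construct explicit restricted isometries of order $d^{2/3-o(1)}$, with $N/d\to\infty$, by estimates that ignore cancellation in the Gram matrix. They also prove a $2/3$ barrier for arguments of that kind. Estimates on the moduli of Gram entries are insensitive to the row norm, so their work is a close antecedent of the case $q=\infty$, $r=m$, $K\ge m$. Their matrices may well give explicit examples there. Their barrier limits a way of certifying the isometry property. Theorem 5.1 shows that the convex program itself fails, whatever cancellation the Gram matrix enjoys.

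Several of our tools are borrowed. The truncation in Section 4.1 and the iteration in Theorem 5.2 come from the theory of Kashin representations [LV10]. Placing a small matrix on the cells of an expander follows the real Tanner construction of Guruswami, Lee, and Razborov [GLR10]. For expanders in $\ell_1$ recovery, see Berinde et al. [BGI+08]. It is also known that sparse matrices are poor restricted isometries [NN13], but our lower bound places no sparsity assumption on the dictionary.

We have not determined the logarithmic factors in Theorem 3.2, and our constructions are probabilistic. The uniform guarantee of Theorem 6.1 controls the error in $J_q$. At dimension near $m^{3/2}$, we obtain the Frobenius-norm and support conclusions of [Tro06] only on typical supports, through Theorem 6.2.
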